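# Stochastic Consensus Without a Decreasing Step Size: Exponential Convergence of a Memoryless Time-Invariant Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study consensus on digraphs with a spanning tree when links fail at random and states are measured with persistent additive noise. We construct a randomized update rule that is time-invariant, is the same for all agents, and stores nothing but the scalar state. For uniformly square integrable noise with zero or sufficiently small conditional mean, all states converge exponentially fast, in mean square and almost surely, to a common point of a prescribed lattice, provided that no agent starts on the lattice. The parameters depend on the number of agents and on bounds for the noise and the link probabilities, but not on the graph. For initial states of bounded spread that are not too close to the lattice, the limit can be placed, with high probability, within slightly more than half a lattice spacing of the usual weighted average.**

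***Index Terms*—Consensus problems, directed graphs, exponential convergence, measurement noise, random link failure, time-invariant algorithms.**

## I. Introduction

In a classical consensus algorithm, each agent stores one number and repeatedly applies one fixed rule to it and to the data received from its neighbors. With exact data, the states converge exponentially fast. With additive measurement noise, an averaging rule with fixed weights keeps injecting noise, and the states do not converge.

Huang and Manton [1], [2] restored convergence by a decreasing step size. In [1] they proved mean square and almost sure consensus on digraphs with a spanning tree, including the case of random link failures. Related algorithms were studied by Kar and Moura [3] and by Rajagopal and Wainwright [4], and the theory now covers broad classes of switching and random networks [5]–[7].

This approach gives up two features of the classical algorithm. The agents must keep time, through a common clock or through local counters [8]. Moreover, convergence is only polynomial: for the standard averaging protocol, Chen, Wang, Chen and Yin [6] showed that the best mean square rate over all step sizes has order $1/t$. Fixed gains and exponential rates are available for multiplicative noise, which disappears at consensus [9], [10]. Time-invariant rules also reach agreement on a quantization level, or on adjacent levels, when the quantized messages are received without error [11], [12].

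This note asks whether both features can be kept under noise that never disappears. We show that they can, and we are not aware of an earlier rule that does so. The contributions are as follows.

First, we give a memoryless, time-invariant, randomized rule under which all states converge exponentially fast to a common point of a lattice $\varepsilon\mathbb Z$, from every initial state with no coordinate on the lattice (Theorem 9). The graph needs only a spanning tree, and links may fail with constant probabilities. The noise must be uniformly square integrable, but it may depend on the past and may have a small bias.

Second, for initial states of bounded spread outside a thin neighborhood of the lattice, the rule can be tuned so that the limit is, with high probability, a rounding of the usual weighted average (Theorem 11). The spacing $\varepsilon$ is arbitrary.

Third, for Gaussian noise we show that two restrictions are inherent. A continuous memoryless time-invariant rule with more than one possible limit must have exceptional initial states (Proposition 12). No distributed rule with more than one possible limit converges faster than exponentially in mean square from all initial states (Proposition 13).

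The mechanism is simple. An agent at a small distance $d$ from a lattice point takes a step of length $\theta d$, with $\theta$ slightly below $\sqrt2$. Its new side of the lattice point is then the direction of that step. The distance is multiplied by $\theta+1$ when a direction is repeated and by $\theta-1$ when it is reversed. Since $(\theta+1)(\theta-1)<1$, pure noise drives the agent into the lattice point. A persistent pull from the neighbors makes repetitions more frequent and releases it.

Adapting a step size to sign changes is due to Kesten [13]. Multiplicative versions appear in adaptive delta modulation [14] and in the work of Plakhov and Cruz [15], whose algorithm converges to a point near, but generally different from, the desired root. Those methods store the step size and the previous sign separately. Here both are carried by the state itself, and the lattice makes the agreement exact. The main difficulty is that agents may be caught, arbitrarily deeply, at different lattice points. We handle it by a storage function (Lemma 4) that accounts for all the motion lost in this way.

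The algorithm of [1] retains some advantages. It needs only bounded second moments, no common lattice, and no tuning to the size of the network. Our exponent may also be very small, and we do not optimize it.

Section II states the model and the algorithm. Section III contains the auxiliary lemmas. Convergence is proved in Section IV, and the limit is located in Section V. Section VI treats the inherent restrictions, and Section VII concludes.

## II. The Consensus Problem and the Algorithm

Let $G=(\mathcal N,\mathcal E)$ be a digraph on $\mathcal N=\{1,\dots,n\}$, $n\ge2$, without self-loops. An edge $(k,i)$ means that agent $i$ can measure agent $k$. The state vector is $x_t=(x_t^1,\dots,x_t^n)^T$, and $x_0$ is deterministic. We write $|x|=\max_i|x^i|$, $\operatorname{osc}(x)=\max_ix^i-\min_ix^i$, and $\mathbf 1$ for the vector of ones.

### A. Measurement Model

Let $\mathcal N_{it}\subset\{k:(k,i)\in\mathcal E\}$ be the set of neighbors whose links to $i$ work at time $t$. Agent $i$ knows $x_t^i$ and receives

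$$y_t^{ik}=x_t^k+w_t^{ik},\qquad k\in\mathcal N_{it}.$$

Let $\mathcal F_t$ be generated by all links, noises and random draws before time $t$. We write $E_t$ and $P_t$ for conditioning on $\mathcal F_t$. Fix $p\in(0,1]$ and a function $\chi:[0,\infty)\to[0,\infty)$ with $\chi(v)\to0$ as $v\to\infty$.

(**A1**) $G$ contains a spanning tree, i.e., some node has a directed path to every other node. □

(**A2**) For each $(k,i)\in\mathcal E$ there is a constant $p_{ik}\ge p$ such that $P_t(k\in\mathcal N_{it})=p_{ik}$ for all $t$. □

(**A3**) Conditionally on $\mathcal F_t$ and on $k\in\mathcal N_{it}$, the noise $w=w_t^{ik}$ satisfies $E[w^21_{\{|w|>v\}}]\le\chi(v)$ for all $v\ge0$, and $|Ew|\le b$. □

Different links and noises may be dependent. Assumption (**A3**) holds with $b=0$ for i.i.d. zero mean noise of finite variance that is independent of the links. It also holds for conditionally centered noise with a bounded conditional moment of order greater than two.

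Let $B=(b_{ik})$ have zero row sums, with $b_{ik}=p_{ik}/(2n)$ for $(k,i)\in\mathcal E$ and all other off-diagonal entries zero. By (**A1**), there is a unique probability row vector $\nu$ with $\nu B=0$ [1, Proposition 3]. The weighted average $\nu x_0$ is the consensus value of $\dot x=Bx$.

*Definition 1:* The agents reach *exponential consensus* at a random variable $x^*$, with exponent $c>0$, if $E|x_t-x^*\mathbf 1|^2\le Ke^{-ct}$ for some $K<\infty$ and all $t$. □

By the Borel–Cantelli lemma, this implies $|x_t-x^*\mathbf 1|=O(e^{-ct/3})$ almost surely (a.s.). It therefore implies both mean square and strong consensus in the sense of [1].

### B. A Memoryless Time-Invariant Algorithm

Fix $\varepsilon>0$. The rule has four small positive parameters $\beta,\zeta,\kappa,\eta$. Set

$$\gamma=\zeta^2\kappa^2,\qquad \theta=\sqrt{1+e^{-2\gamma}},\qquad \rho=\eta^2,$$

$$d(v)=\operatorname{dist}(v,\mathbb Z),\qquad r(d)=\theta d+\frac2\eta\Big(d-\frac\rho2\Big)_+ .$$

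Thus $r(d)\ge\theta d$ always, with equality for $d\le\rho/2$, and $r(d)\ge\eta$ for $d\ge\rho$.

At time $t$, agent $i$ computes

$$u_t^i=\frac1{2n}\sum_{k\in\mathcal N_{it}}\tanh\frac{\kappa(y_t^{ik}-x_t^i)}{\varepsilon}-\kappa\beta\sin\frac{2\pi x_t^i}{\varepsilon}. \tag{1}$$

It draws a direction $s_t^i=\pm1$ with probabilities $(1\pm u_t^i)/2$ and a uniform variable $U_t^i$ on $[0,1]$. It then moves to

$$x_{t+1}^i=x_t^i+\varepsilon\,s_t^i\,\min\big\{\eta U_t^i,\ r\big(d(x_t^i/\varepsilon)\big)\big\}. \tag{2}$$

All draws are independent given $\mathcal F_t$ and the current links and noises.

Outside a set of states of density $2\rho$, this is a constant gain algorithm with a weak attraction to the lattice. Both $u_t^i$ and the step length are Lipschitz functions of the agent's state and measurements.

*Conventions:* In the proofs we rescale so that $\varepsilon=1$, rescaling $\chi$ and $b$ accordingly. Constants $C,C_1,C_2,c_0$ depend only on $n$ and $p$, and $C$ may change from line to line. Put

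$$\omega=\kappa+\chi(0)\sqrt\kappa+\chi(\kappa^{-1/2}),$$

which tends to zero with $\kappa$.

The parameters are chosen *in the order* $\beta,\zeta,\kappa,\eta$. Each is sufficiently small in terms of $n,p,\chi$ and its predecessors. In particular, we require

$$\beta\le\min\Big\{\frac1{2n},\frac1{2\pi}\Big\},\quad \zeta\le\frac\beta2,\quad \kappa\le1,\quad \omega\le\frac{\zeta^2}{16},\quad \eta\le\frac{\gamma}{16}. \tag{3}$$

Then $|u_t^i|\le1/2$, so each direction has probability at least $1/4$, whatever the noise.

Throughout Sections III–V and the Appendix we assume (**A1**)–(**A3**) with $b\le\kappa^2$, and $x_0^i\notin\mathbb Z$ for all $i$. Since $r(d)>d$ for $d>0$, the states then a.s. never belong to $\mathbb Z$.

## III. The Mean Dynamics and Auxiliary Lemmas

Let $\varphi(v)=\kappa^{-1}\tanh(\kappa v)$, and define

$$h_i(x)=\sum_{k\ne i}b_{ik}\varphi(x^k-x^i),\qquad H_i(x)=h_i(x)-\beta\sin2\pi x^i .$$

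The function $\varphi$ is odd, increasing and 1-Lipschitz, and $\sum_{k\neq i}b_{ik}\le1/2$. Together with (3), this gives

$$|\kappa H(x)|\le\tfrac12,\quad |H(x)-H(y)|\le2|x-y|,\quad \operatorname{osc}(h(x)-h(y))\le\operatorname{osc}(x-y). \tag{4}$$

We use the notation

$$a=\eta\kappa/2,\qquad m(x)=\min\{\operatorname{osc}(x),1/\kappa\},\qquad m_t=m(x_t),\qquad I_t^i=1_{\{d(x_t^i)<\rho\}}.$$

For a function $F$ of the state, $\Delta F=F(x_{t+1})-F(x_t)$.

*Lemma 2:* We have

$$E_ts_t^i=\kappa\big(H_i(x_t)+e_t^i\big),\qquad |e_t^i|\le\kappa\omega(1+m_t)\le2\omega, \tag{5}$$

$$E_t\Delta x^i=a\big(H_i(x_t)+f_t^i\big),\qquad |f_t^i|\le I_t^i|H_i(x_t)|+|e_t^i|. \tag{6}$$

*Proof:* Let $v=x_t^k-x_t^i$. Since $|\tanh''(q)|\le2\min\{|q|,1\}$,

$$|\tanh\kappa(v+w)-\tanh\kappa v-\kappa w\tanh'(\kappa v)|\le\kappa^2w^2\big(\kappa m_t+\min\{\kappa|w|,1\}\big).$$

Take the conditional expectation in (**A3**). Splitting at $|w|=\kappa^{-1/2}$ bounds the expectation of $w^2\min\{\kappa|w|,1\}$ by $\chi(0)\sqrt\kappa+\chi(\kappa^{-1/2})$. The linear term contributes at most $\kappa b\le\kappa^3$. Summing over $k$ with weights $b_{ik}$ gives (5).

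Given $\mathcal F_t$, the step length is independent of $s_t^i$. Its mean is at most $\eta/2$, with equality when $I_t^i=0$. This gives (6). □

*Lemma 3:* There is $c_0\in(0,1)$ such that $\operatorname{osc}(e^Bx)\le(1-c_0)\operatorname{osc}(x)$, and such that the following holds. For each $\xi\in(0,1]$ there is a $C$-Lipschitz function $V_\xi\ge0$ with

$$e^{-2}\operatorname{osc}(x)-C\xi\le V_\xi(x)\le e^2\operatorname{osc}(x)+C\xi, \tag{7}$$

$$E_t\Delta V_\xi\le a\Big[-c_0m_t+C_1\Big(\xi+\sum_iI_t^i|H_i(x_t)|+\kappa\omega(1+m_t)+\frac{\eta}{\kappa\xi}\Big)\Big]. \tag{8}$$

*Proof:* Let $\Phi^0_\tau$ and $\Phi_\tau$ be the flows of $h$ and $H$. Fix $x$, and write $m=m(x)$ and $M=\max_ix^i$. Along $\Phi^0$ the maximum does not increase and the minimum does not decrease.

Let $o$ be the root of a spanning tree. By symmetry, assume $M-x^o\ge\operatorname{osc}(x)/2$. The functions $g_i(\tau)=M-(\Phi_\tau^0x)^i\ge0$ satisfy

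$$\dot g_i=\sum_{k\ne i}b_{ik}\varphi(g_k-g_i)\ge\sum_{k\ne i}b_{ik}\varphi(g_k)-g_i .$$

Hence $g_o\ge m/(2e)$ on $[0,1]$. Also $\varphi(v)\ge v/2$ on $[0,1/\kappa]$. Thus, if a node has $g\ge cm$ on $[j/n,1]$ with $c\le1$, each of its children has $g\ge cmp/(4en^2)$ on $[(j+1)/n,1]$. The tree has depth at most $n-1$, so for some $c_0=c_0(n,p)\in(0,1)$,

$$\operatorname{osc}(\Phi_1^0x)\le\operatorname{osc}(x)-2c_0m .$$

Letting $\kappa\to0$ gives the assertion about $e^B$.

Next let $G(\tau)=\operatorname{osc}(\Phi_\tau x-\Phi_\tau^0x)$. The vector with entries $\sin2\pi(\Phi_\tau x)^i$ has oscillation at most $\min\{2,2\pi(\operatorname{osc}(x)+G)\}\le2\pi(m+G)$. By (4) and Gronwall's inequality, $G(1)\le2\pi e^2\beta m$. For small $\beta$ it follows that

$$\operatorname{osc}(\Phi_1x)\le\operatorname{osc}(x)-c_0m .$$

Define $V(x)=\int_0^1\operatorname{osc}(\Phi_\tau x)\,d\tau$. By (4), $V$ is $2e^2$-Lipschitz. Since $\operatorname{osc}(H(x))\le2\operatorname{osc}(x)$, it lies between $e^{-2}\operatorname{osc}(x)$ and $e^2\operatorname{osc}(x)$. Wherever $V$ is differentiable,

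$$\nabla V\cdot H=\operatorname{osc}(\Phi_1x)-\operatorname{osc}(x)\le-c_0m .$$

Let $V_\xi$ be the convolution of $V$ with a standard mollifier of radius $\xi$. Then (7) holds, the gradient is bounded by $C$, and the Hessian is bounded by $C/\xi$. Since $H$ and $m$ are Lipschitz, $\nabla V_\xi\cdot H\le-c_0m+C\xi$. Taylor's formula, (6) and $|\Delta x|\le\eta$ now give (8). □

The terms $I_t^i|H_i|$ in (8) represent the motion lost near the lattice. They need not be small at any given time. The next lemma shows that they are small on average.

Let $\ell=\frac12\log\frac{\theta+1}{\theta-1}$. By (3), $1/2\le\ell\le1$ and $0<\theta-1<1/2$. The definition of $\theta$ gives

$$\log(\theta+q)=-\gamma+\ell q,\qquad q=\pm1. \tag{9}$$

For $0<d(x^i)<\rho$, let $\varsigma_i=\pm1$ be the sign of $x^i$ minus the nearest integer. Define the *depth* of agent $i$ by

$$D_i(x)=3+\log\frac{\rho}{d(x^i)}-\ell\kappa\varsigma_iH_i(x).$$

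For $d(x^i)\ge\rho$, set $D_i(x)=0$. Then $0\le D_i\le4+\log^+(\rho/d(x^i))$.

*Lemma 4:* We have $E_t\exp(|\Delta D_i|/2)\le C$ and

$$E_t\Delta D_i\le\kappa^2\big[2\zeta^2(1+m_t)-\tfrac12I_t^iH_i(x_t)^2\big]. \tag{10}$$

Consequently,

$$I_t^i|H_i(x_t)|\le5\zeta(1+m_t)-\frac{2}{\zeta\kappa^2}E_t\Delta D_i. \tag{11}$$

*Proof:* We omit the indices $i,t$, and mark values at time $t+1$ by a prime.

If $d\ge\rho$, then $D=0$ and the new state has conditional density at most $1/\eta$. Hence

$$E_tD'\le\frac1\eta\int_{-\rho}^{\rho}\Big(4+\log\frac\rho{|v|}\Big)dv=10\eta .$$

Suppose $d<\rho$, and put

$$Y=3+\log(\rho/d)+\gamma-\ell\varsigma s-\ell\kappa sH' .$$

Note that $Y\ge3/2+\log(\rho/d)>0$. If $\eta U\ge\theta d$, the step has length at least $\theta d>d$. The new state then lies on side $s$ of the same integer, at distance at least $(\theta+\varsigma s)d$. By (9), $D'\le Y$, whether or not $d'<\rho$.

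If $\eta U<\theta d$, then $d'\ge|d-\eta U|$. Thus in both cases

$$D'\le Y+\Big(3+\log^+\frac d{|d-\eta U|}\Big)1_{\{\eta U<\theta d\}}. \tag{12}$$

The last term has mean at most

$$\frac d\eta\int_0^2\Big(3+\log^+\frac1{|1-v|}\Big)dv\le8\eta .$$

Using $|H'-H|\le2\eta$ and (5), we obtain

$$\begin{aligned}E_tY-D&\le\gamma-\ell\kappa\varsigma(H+e)-\ell\kappa^2H(H+e)+\ell\kappa\varsigma H+2\eta\\&\le\gamma-\tfrac12\kappa^2H^2+2\kappa|e|+2\eta .\end{aligned}$$

The cancellation of the terms $\ell\kappa\varsigma H$ is the purpose of the last term in $D_i$. Now (10) follows from (3) and (5), and (11) follows from $|H|\le\zeta+H^2/\zeta$.

It remains to bound the exponential moment. The positive part of $\Delta D$ is controlled by the density bound when $d\ge\rho$, and by (12) and $Y-D\le3$ when $d<\rho$. In each case the only singularity to be integrated is $|v|^{-1/2}$. For the negative part, $d\ge\rho/8$ implies $D\le7$. If $d<\rho/8$, then $d'\le(1+\theta)d<\rho$, so $\Delta D\ge-2$. □

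Define

$$\Gamma=\{x:\operatorname{osc}(x)\le\sqrt\zeta\},\qquad S_t=\#\{0\le j<t:x_j\notin\Gamma\},$$

$$\Lambda=V_\zeta+\frac{2C_1a}{\zeta\kappa^2}\sum_iD_i\ \ge0 .$$

*Lemma 5:* For $t\ge1$,

$$a\sum_{j<t}Em_j\le C\big(\Lambda(x_0)+\zeta at\big),\qquad P(S_t\ge t/2)\le C\sqrt\zeta+\frac{C\Lambda(x_0)}{a\sqrt\zeta\,t}. \tag{13}$$

Moreover, there are $\lambda_1,\lambda_2>0$, depending only on $n,p$ and the parameters, such that

$$P(S_t\ge t/2)\le\exp\big(\lambda_1\Lambda(x_0)-\lambda_2t\big). \tag{14}$$

*Proof:* Insert (11) into (8) with $\xi=\zeta$, and use (3). For small $\zeta$,

$$E_t\Delta\Lambda\le a[-c_0m_t+C\zeta(1+m_t)]\le a[-c_0m_t/2+C\zeta].$$

Summation gives the first bound in (13). Since $m\ge\sqrt\zeta$ outside $\Gamma$, Markov's inequality gives the second.

For (14) we use a standard exponential drift argument (cf. [16]). Put $A=ac_0\sqrt\zeta/2$ and

$$Z_t=\Delta\Lambda+A\big(1_{\{x_t\notin\Gamma\}}-\tfrac14\big).$$

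For small $\zeta$, $E_tZ_t\le-A/8$. By Lemmas 3 and 4, $|Z_t|$ has a conditional exponential moment that is bounded uniformly in time and in the state. A second order expansion therefore gives $E_te^{\lambda_1Z_t}\le1$ for some $\lambda_1>0$. Since $\Lambda\ge0$,

$$E\exp\big(\lambda_1A(S_t-t/4)\big)\le e^{\lambda_1\Lambda(x_0)}.$$

This proves (14) with $\lambda_2=\lambda_1A/4$. □

The last lemma of this section describes the effect of the sine term in (1).

*Lemma 6:* Let $z\in\mathbb Z$, let $R\in(0,1/6]$ be independent of $\eta$, and put $\lambda=\beta\kappa R/(2\eta)$. For small $\eta$, the following hold conditionally on $\mathcal F_t$.

(i) Suppose $\beta R\ge2\omega$ and $\max_ix_t^i\le z+\frac12-2R$. The probability that some state exceeds $z+\frac12-R$ during the next $N$ steps is at most $4nNe^{-\lambda R}$. The mirror statement holds for the minimum.

(ii) Suppose $\beta R\ge2\kappa\omega$ and $|x_t-z\mathbf 1|\le\frac12-2R$. For $N=\lceil\eta^{-2}\rceil$, we have $|x_{t+N}-z\mathbf 1|\le2R$ with probability at least $1/2$.

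*Proof:* Take $z=0$. Let $W(x)=\sum_ie^{\lambda x^i}$ and $\mu=\lambda a\beta R=(\beta\kappa R/2)^2$. Note that $\mu=\lambda^2\eta^2$ does not depend on $\eta$. Consider a time $j$ at which $M=\max_ix_j^i\le\frac12-R$ and $|e_j^i|\le\beta R$ for all $i$.

An agent with $x_j^i<R$ contributes at most $3e^{\lambda R}$ to $W(x_{j+1})$. Any other agent has $I_j^i=0$ and $\sin2\pi x_j^i\ge4R$. For such an agent, (6) and the inequality $e^q\le1+q+q^2$, $|q|\le1$, give

$$E_je^{\lambda\Delta x^i}\le1+\lambda ah_i(x_j)-2\mu .$$

Also $h_i\le M-x_j^i$, so $\lambda h_ie^{\lambda x_j^i}\le e^{\lambda M}\le W(x_j)$. Once $\eta$ is so small that $an\le\mu$, we obtain

$$E_jW(x_{j+1})\le(1-\mu)W(x_j)+3ne^{\lambda R}. \tag{15}$$

In case (i), the bound on $e_j^i$ always holds by (5). Stop when the maximum first exceeds $\frac12-R$. By (15), the probability of stopping within $N$ steps is at most

$$\big(ne^{\lambda(1/2-2R)}+3nNe^{\lambda R}\big)e^{-\lambda(1/2-R)}\le4nNe^{-\lambda R}.$$

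In case (ii), stop when $|x_j|>\frac12-R$. Until then $m_j\le1$, so $|e_j^i|\le2\kappa\omega\le\beta R$. The preceding estimate and its mirror image bound the probability of stopping within $N$ steps by $8nNe^{-\lambda R}$.

By (15), the expectation of $W(x_{t+N})$ on the event of not stopping is at most

$$(1-\mu)^Nne^{\lambda/2}+3ne^{\lambda R}/\mu\le4ne^{\lambda R}/\mu$$

for small $\eta$. Hence the probability of not stopping and having $|x_{t+N}|>2R$ is at most $8ne^{-\lambda R}/\mu$. Both probabilities tend to zero with $\eta$. □

## IV. Mean Square and Almost Sure Convergence

Let $\alpha=\gamma/4$. We measure the distance to consensus on the lattice by

$$\Psi(x)=\min\Big\{1,\ \min_{z\in\mathbb Z}\sum_i\big(2|x^i-z|/\rho\big)^\alpha\Big\}.$$

*Lemma 7:* $\Psi(x_t)$ is a supermartingale, and $|x_{t+1}-x_t|\le\eta\Psi(x_t)$.

*Proof:* Both assertions are immediate at times when $\Psi(x_t)=1$. Otherwise all states are within $\rho/2$ of one integer $z$. An agent at distance $d$ then moves by at most $\theta d\le\rho\Psi(x_t)^{1/\alpha}\le\eta\Psi(x_t)$.

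By (9), its new distance is at most $de^X$, where $X=-\gamma+\ell\varsigma s$ if $\eta U\ge\theta d$, and $X=-\gamma+\ell$ otherwise. The second case has probability at most $\eta$. Since $|H_i(x_t)|\le\rho$ and $m_t\le1$, (5) and (3) yield

$$E_tX\le-\gamma+\kappa\rho+2\kappa^2\omega+2\eta\le-\gamma/2 .$$

As $X^2\le2$, we get $E_te^{\alpha X}\le1-\alpha\gamma/2+2\alpha^2=1$. Summing over the agents completes the proof. □

*Lemma 8:* There is $C_2$ such that, with

$$T=\lceil\eta^{-3}\rceil,\qquad q=\exp\Big(-\frac{C_2\kappa\omega}{\beta\eta}\Big),$$

we have, on the event $x_t\in\Gamma$,

$$P_t\big(\Psi(x_j)\le\tfrac12\Psi(x_t)\text{ for some }j\in[t,t+T]\big)\ge q .$$

*Proof:* See Appendix. □

*Theorem 9:* Fix $n,p,\chi$ and $\varepsilon$, and choose $\beta,\zeta,\kappa,\eta$ sufficiently small, in this order. There is $c>0$ with the following property. For every network satisfying (**A1**)–(**A3**) with $b\le\varepsilon\kappa^2$, and every $x_0$ with no coordinate in $\varepsilon\mathbb Z$, algorithm (1)–(2) reaches exponential consensus, with exponent $c$, at a random point $x^*\in\varepsilon\mathbb Z$. The prefactor $K$ may depend on $x_0$.

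*Proof:* Write $\psi_t=\Psi(x_t)^{1/2}$. By Lemma 7 and concavity, this is a positive supermartingale.

Suppose $x_t\in\Gamma$. Stop when $\Psi$ has first been halved, or at time $t+T$ if that is earlier. Let $X$ be the stopped value of $\Psi$ divided by $\Psi(x_t)$. Lemmas 7 and 8 give $E_tX\le1$ and $P_t(X\le1/2)\ge q$. From the identity

$$\sqrt X=\tfrac12(1+X)-\tfrac12(1-\sqrt X)^2$$

we get $E_t\sqrt X\le1-q/25$. Therefore

$$E_t\psi_{t+T}\le(1-q/25)\psi_t\qquad\text{on }\{x_t\in\Gamma\}. \tag{16}$$

Let $\tau_1$ be the first visit to $\Gamma$, and let $\tau_{k+1}$ be the first visit at or after $\tau_k+T$. Optional stopping and (16) give

$$E\big[\psi_{\tau_k+T}1_{\{\tau_k<\infty\}}\big]\le(1-q/25)^k .$$

The intervals $[\tau_k,\tau_k+T)$ cover all visits to $\Gamma$. If $S_t<t/2$, at least $\lceil t/(2T)\rceil$ of them begin before $t$, and all but possibly the last of these end by time $t$. Hence

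$$E\Psi(x_t)\le E\psi_t\le(1-q/25)^{t/(2T)-1}+P(S_t\ge t/2). \tag{17}$$

By (14), $E\Psi(x_t)\le K_0e^{-ct}$, where $c>0$ depends neither on $x_0$ nor on the network. Lemma 7 then gives

$$E|x_{t+1}-x_t|^2\le\eta^2K_0e^{-ct}.$$

Thus $x_t$ converges a.s. and in mean square to some $x_\infty$. Minkowski's inequality gives $E|x_t-x_\infty|^2\le Ke^{-ct}$. Finally, $\Psi$ is continuous, so $\Psi(x_\infty)=0$ a.s. This means that $x_\infty=x^*\mathbf 1$ with $x^*\in\mathbb Z$. □

*Corollary 10:* In Theorem 9, suppose that the conditional law of each noise in (**A3**) is symmetric about zero. Then, for every $i$,

$$\lim_{t\to\infty}\frac1t\log|x_t^i-x^*|=\frac12\log(\theta^2-1)\qquad\text{a.s.}$$

*Proof:* Let $d_t=d(x_t^i)$, which equals $|x_t^i-x^*|$ for large $t$. Since $\sum_td_t<\infty$ a.s., the conditional Borel–Cantelli lemma shows that $\eta U_t^i<\theta d_t$ occurs only finitely often. By (9), for all large $t$,

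$$\log d_{t+1}-\log d_t=-\gamma+\ell\varsigma_ts_t^i,$$

where the side $\varsigma_t$ is $\mathcal F_t$-measurable. Symmetry of the noise and $x_t\to x^*\mathbf 1$ imply $E_ts_t^i\to0$. The strong law for bounded martingale differences [17] finishes the proof. □

*Remark:* The tolerance to bias has no counterpart for the linear algorithm of [1]. On a fixed strongly connected digraph, give its independent noises a common nonzero mean, however small. The weighted average of the states then drifts in proportion to the sum of the step sizes, which diverges.

## V. Location of the Consensus Value

Convergence is of use only if the limit reflects the initial data. We now show that it does.

*Theorem 11:* Fix $n,p,\chi,\varepsilon$, together with $L>0$ and $\delta\in(0,1/2)$. Choose $\beta,\zeta,\kappa,\eta$ sufficiently small, in this order, depending also on $L$ and $\delta$. Under the assumptions of Theorem 9, if $\operatorname{osc}(x_0)\le L$ and $\operatorname{dist}(x_0^i,\varepsilon\mathbb Z)\ge\varepsilon\eta^2$ for all $i$, then

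$$P\big(|x^*-\nu x_0|<(\tfrac12+\delta)\varepsilon\big)\ge1-\delta .$$

In particular, if $\nu x_0$ is at distance at least $\delta\varepsilon$ from every midpoint of the lattice, then $x^*$ is the lattice point nearest to $\nu x_0$ with probability at least $1-\delta$.

*Proof:* Step 1—(Initial phase). Write $\bar x=\nu x_0$. Choose a positive integer $T_0$ with $(1-c_0)^{T_0}L\le\delta/8$. Let $N_0=\lceil T_0/a\rceil$ and $v_t=(I+aB)^tx_0$.

The matrix $I+aB$ is stochastic, so $\operatorname{osc}(v_t)\le L$, and $\nu v_t=\bar x$. As $\eta\to0$, $(I+aB)^{N_0}\to e^{T_0B}$ uniformly over the networks considered. By Lemma 3, for small $\eta$,

$$|v_{N_0}-\bar x\mathbf 1|\le\operatorname{osc}(v_{N_0})\le\delta/4 .$$

We compare $x_t$ with $v_t$ through (6). There are three errors. First, $|H(v_t)-Bv_t|\le\beta+\kappa^2L^3$. Second, since $D_i(x_0)=0$, summing (11) and using (5), (7) and (13) gives

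$$a\sum_{t<N_0}E|f_t|\le C\zeta a\sum_{t<N_0}(1+Em_t)\le C\zeta(L+T_0+1).$$

Third, the martingale part of $x_t$ has expected norm at most $n\eta\sqrt{N_0}$ for $t\le N_0$, and this tends to zero with $\eta$. By (4) and the discrete Gronwall inequality,

$$E|x_{N_0}-v_{N_0}|\le e^{2(T_0+1)}\big[(T_0+1)(\beta+\kappa^2L^3)+C\zeta(L+T_0+1)+n\eta\sqrt{N_0}\big].$$

For small parameters the right side is at most $\delta^2/16$. Hence

$$P\big(|x_{N_0}-\bar x\mathbf 1|>\delta/2\big)\le\delta/4. \tag{18}$$

Step 2—(Confinement). Let $z_+$ be the least integer with $z_++\frac12\ge\bar x+\delta$. Let $z_-$ be the greatest integer with $z_--\frac12\le\bar x-\delta$. Then

$$\bar x-\tfrac12-\delta<z_-\le z_+<\bar x+\tfrac12+\delta .$$

Apply Lemma 6(i) at time $N_0$ with $R=\delta/4$, which is allowed for small $\kappa$. Here $\lambda R=\beta\kappa\delta^2/(32\eta)$. Put

$$t_1=\Big\lceil\exp\frac{\beta\kappa\delta^2}{64\eta}\Big\rceil .$$

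For small $\eta$, $t_1\ge N_0$ and $8nt_1e^{-\lambda R}\le\delta/4$. Together with (18), this shows that all coordinates of $x_{t_1}$ lie in $[z_--\frac12,z_++\frac12]$ with probability at least $1-\delta/2$.

Step 3—(Capture). Take $\kappa$ so small that $C_2\omega/\beta<\beta\delta^2/64$. Then $qt_1/T\to\infty$ as $\eta\to0$. By (17) and (13),

$$E\Psi(x_{t_1})\le C\sqrt\zeta+o(1)\le\delta/4$$

for small $\zeta$ and $\eta$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\delta/4$, $\Psi(x_t)<1$ for all $t\ge t_1$.

Since the steps are at most $\eta$, on this event all states remain within $\rho/2$ of a single integer, which must be $x^*$. With Step 2, we obtain $z_-\le x^*\le z_+$ with probability at least $1-\delta$. □

## VI. Restrictions That Cannot Be Removed

In this section the digraph is fixed, no link fails, and the noises are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$.

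A *continuous stationary rule* draws $x_{t+1}^i$ from a law $Q_i(x_t^i,y_t^i;\cdot)$, where $y_t^i$ is the vector of current measurements and $Q_i$ is weakly continuous in its first two arguments. Algorithm (1)–(2) is such a rule. Call $z$ a *rest point* if $Q_i(z,y;\cdot)$ is the point mass at $z$ for all $i$ and $y$. The rest points of (1)–(2) are the lattice points.

*Proposition 12:* Under a continuous stationary rule, a.s. on the event that all states converge to a common limit, this limit is a rest point.

*Proof:* The function

$$F_i(x)=E\big[\min\{|x_{t+1}^i-x_t^i|,1\}\,\big|\,x_t=x\big]$$

is continuous. By the martingale strong law, the time averages of $F_i(x_t)$ and of $\min\{|x_{t+1}^i-x_t^i|,1\}$ differ by $o(1)$ a.s. If $x_t\to z\mathbf 1$, it follows that $F_i(z\mathbf 1)=0$. Thus $Q_i(z,y;\cdot)$ is the point mass at $z$ for almost every $y$, and by continuity for every $y$. □

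An agent placed at a rest point never moves. This has three consequences for continuous stationary rules.

(a) If two different limits are possible, consensus fails from some initial states.

(b) If consensus is reached from almost every initial state, the rest points form a closed Lebesgue null set. Some rounding of the weighted average is therefore necessary.

(c) If the rule commutes with all translations, then every point or no point is a rest point, and the rule cannot bring distinct states to consensus. Some common reference, such as the lattice, is therefore necessary.

For the next result, a *distributed rule* is any rule in which $x_t^i$ is a measurable function of $t$, $x_0^i$, an independent private random seed, and the past measurements of agent $i$.

*Proposition 13:* Suppose that independent runs of a distributed rule from $x_0$ and $\tilde x_0$ converge, with positive probability, to two different consensus values at distance at most $\varepsilon$. Let $J$ be the number of edges entering or leaving node 1. Then the run started from $(\tilde x_0^1,x_0^2,\dots,x_0^n)$ satisfies

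$$\liminf_{t\to\infty}\frac1t\log E|x_t^1-x_t^2|^2\ge-\frac{J\varepsilon^2}{\sigma^2}.$$

*Proof:* We use the cut-and-paste idea from communication complexity (see [18]). Let $g$ be the noise density. Given the seeds, the measurements before time $t$ have density $\prod_{j<t}\prod_{(k,i)\in\mathcal E}g(y_j^{ik}-x_j^k)$.

Exchange the initial state, seed and measurement record of agent 1 between the two runs. This preserves the product of the seed laws and Lebesgue measure, and each trajectory stays with its record. Only the factors belonging to edges at node 1 change, and there are $2J$ of them at each time. Each changes from $g(w)$ to $g(w+v)$, where $v$ is, up to sign, the difference between the sender's states in the two original runs. The logarithm of the ratio of the new joint density to the old one is therefore

$$-\frac1{2\sigma^2}\sum(v^2+2vw).$$

On the event in the hypothesis, each $|v|$ tends to a limit in $(0,\varepsilon]$. The factors $v$ are predictable, so $\sum vw=o(t)$ a.s. on this event [17]. Hence there is $c>0$ with the following property. For every $\iota>0$ and all large $t$, with probability at least $c$, we have $|\tilde x_t^1-x_t^2|\ge c$ and the density ratio is at least $\exp(-(J\varepsilon^2/\sigma^2+\iota)t)$.

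By change of measure, the run from the spliced initial state has $|x_t^1-x_t^2|\ge c$ with probability at least $c\exp(-(J\varepsilon^2/\sigma^2+\iota)t)$. □

## VII. Conclusion

Persistent additive noise does not force a consensus algorithm to use a clock, auxiliary memory, or a polynomial rate. If the agents share a lattice and start off it, one fixed randomized rule gives exact agreement exponentially fast, on digraphs with a spanning tree and random link failures. The best exponent for a given accuracy remains open, as does the existence of a single such rule for networks of all sizes.

## Appendix: Proof of Lemma 8

Put $R=2\kappa\omega/\beta$, so that $R\le\zeta/16$ by (3). Let

$$N=\lceil\eta^{-2}\rceil,\qquad \mathcal K_z=\{x:|x-z\mathbf 1|\le\tfrac12-2R\},\quad z\in\mathbb Z .$$

All probabilities below are conditional on the past at the start of the step in question. Neither $R$ nor $\alpha$ depends on $\eta$.

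Step 1—(Final approach). Suppose that all states are within $2R$ of an integer $z$. Require each agent to move toward $z$ at every step, with the following condition on $U$, where $d$ is its current distance from $z$.

- If $d>\eta$, require $U\ge1/2$. The distance decreases by at least $\eta/2$.
- If $\rho/2<d\le\eta$, require $d-\rho/2<\eta U<d$. The new distance is below $\rho/2$.
- If $d\le\rho/2$, require $U\ge1/2$. The new distance is $(\theta-1)d\le d/2$.

Including the direction, these requirements have probabilities at least $1/8$, $\eta/8$ and $1/8$, respectively. Each agent uses the second at most once.

Let $j=\lceil\alpha^{-1}\log_2(2n)\rceil$ and $k=\lceil4R/\eta\rceil+1+j$. After $k$ such steps, an initial distance $d$ has become at most $2^{-j}\min\{d,\rho/2\}$. Hence $\Psi$ has been at least halved, whether its initial value was one or less than one. For small $\eta$, this has probability at least

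$$(\eta\,8^{-k})^n\ge e^{-CR/\eta}.$$

In particular, the lemma holds when $\Psi(x_t)<1$. When $\Psi(x_t)=1$, it remains to bring all states within $2R$ of one integer.

Step 2—(States in $\mathcal K_z$). By Lemma 6(ii), from any point of $\mathcal K_z$ this is achieved in $N$ steps with probability at least $1/2$.

Step 3—(States near a midpoint). Suppose that $x_t\in\Gamma$ lies in no $\mathcal K_z$. The interval spanned by its coordinates then comes within $2R$ of a half-integer $\hat z$. Thus $|x_t-\hat z\mathbf 1|\le\sqrt\zeta+2R\le1/4$ for small $\zeta$.

Put $C_3=(3C_1+1)/c_0$. Stop as soon as

$$|x-\hat z\mathbf 1|>1/4\qquad\text{or}\qquad\operatorname{osc}(x)\le C_3R .$$

Before stopping, all indicators $I^i$ vanish and $C_3R<m=\operatorname{osc}(x)\le1/2$. We also have $\kappa\omega(1+m)\le R$, and $\eta/(\kappa R)\le R$ for small $\eta$. By (8), $V_R$ has conditional drift at most $-aR$ until the stopping time. By (7), its initial value is at most $C\sqrt\zeta$.

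It follows that the probability of not stopping within $N$ steps is at most $C/(aRN)$, which tends to zero with $\eta$. By (7) and Markov's inequality, the probability of stopping with $\operatorname{osc}(x)>1/8$ is at most $C\sqrt\zeta\le1/4$. So, with probability at least $1/2$, we stop within $N$ steps at a state with $\operatorname{osc}(x)\le1/8$.

If $|x-\hat z\mathbf 1|>1/4$ at that time, all coordinates lie on one side of $\hat z$, at distances between $1/8$ and $3/8+\eta$. The state then belongs to some $\mathcal K_z$. Otherwise $\operatorname{osc}(x)\le C_3R$.

Step 4—(Leaving the midpoint). Suppose that $\operatorname{osc}(x)\le C_3R$ and that $x$ lies in no $\mathcal K_z$. Then all coordinates are within $(C_3+2)R$ of a half-integer. Require each agent to take $\lceil2(C_3+4)R/\eta\rceil$ upward steps with $U\ge1/2$. This has probability at least $e^{-CR/\eta}$.

Afterwards each coordinate exceeds the half-integer by at least $2R$ and by at most $(3C_3+10)R+\eta$, which is below $1/4$ for small $\zeta$. The state therefore lies in some $\mathcal K_z$.

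Finally, perform Steps 3, 4, 2 and 1 in this order, omitting those that are not needed. For small $\eta$, the total time is at most $2N+CR/\eta\le T$, and the probability of success is at least $e^{-CR/\eta}$. Since $R=2\kappa\omega/\beta$, the lemma follows. □
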